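# Probabilistic and Team Learners for Consistent Partial Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent partial learner keeps every conjecture in agreement with the data and outputs exactly one index, a correct one, infinitely often. Jain and Stephan showed that a deterministic learner needs a high oracle to do this for all recursive functions on arbitrary texts. It is shown here that coin tosses can replace the oracle. For every $\varepsilon>0$, a single total probabilistic learner succeeds with probability at least $1-\varepsilon$ on each text for each partial recursive function. The same holds for r.e. languages. For classes of total recursive functions, success probability 1 gives only deterministic power.

Finite teams behave differently. We determine all inclusions between teams of possibly partial learners of total recursive functions, where only the successful members have to be consistent. On canonical texts, an $m$-out-of-$n$ team can always be replaced by an $m'$-out-of-$n'$ team iff $n'-m'\ge (n-m)\lceil m'/m\rceil$. These inclusions come from copying, deleting and adding members, so this team hierarchy is the finest possible. On arbitrary texts, the power of a team is determined by $n-m$ if the successful members may depend on the text, and by $\lfloor n/m\rfloor$ if they may not.

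## 1 Introduction

A learner watches the values of an unknown function arrive and proposes a program after each of them. In Gold's model of learning in the limit (**Ex**) [9], the proposals have to stabilize on a correct program. Osherson, Stob and Weinstein [14] ask only that exactly one program be proposed infinitely often and that it be correct. One learner achieves this *partial identification* for all r.e. languages. However, some of its conjectures fail to reproduce data which it has already seen. A learner without this defect is called *consistent* [2].

Jain and Stephan [12] combined the two requirements and found that consistency is expensive. Identifying all recursive functions then needs an oracle of hyperimmune degree if the values come in their natural order, and a high oracle if they come in arbitrary order. Identifying all partial recursive functions needs the halting problem. Later work confirmed the obstacle. Allowing finitely many inconsistent conjectures still does not make all recursive functions learnable [7]. A partial learner of languages which is consistent on all inputs is confined to a uniformly recursive family [8].

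This paper asks what remains of the obstacle when a small risk of failure is accepted. The risk may be taken by tossing coins, or by running a team of $n$ learners of which $m$ must succeed.

For the classical criteria, a small risk is of no use. For **Ex**, success probability above $1/2$ gives deterministic power, and every fixed positive probability is matched by a finite team [15]. The power of such a team depends only on $\lfloor n/m\rfloor$ [16, 18]. For finite identification and for language learning, the threshold is $2/3$ [6, 10]. There the size of a team can matter as well as its ratio [10, 11]; see [1] for a survey. Probabilities near 1 are known to help under mind change bounds [19] and under monotonicity constraints [13].

For consistent partial identification we obtain the following picture.

- Any positive risk removes the obstacle completely, even for partial functions and languages on arbitrary texts. For classes of total functions, coins without risk give nothing.
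- On canonical texts, one kind of team simulates another only if it does so for every learning criterion. For example, the $m$-out-of-$2m$ teams are ordered by divisibility of $m$. We know of no other criterion with only these trivial inclusions.
- On arbitrary texts, what counts is the number $n-m$ of members which may fail. The ratio $\lfloor n/m\rfloor$ returns if the same members must succeed on all texts for a function.

Sections 2 and 3 give the definitions. Section 4 treats probabilistic learners (Theorems 4 and 5). Section 5 classifies teams on canonical texts, for both partial and total members (Theorem 7). Section 6 classifies teams of possibly partial learners on arbitrary texts (Theorem 13 and Corollary 15). Section 7 shows that the number of coin tosses in Theorem 4, which may grow as slowly as any unbounded nondecreasing recursive function, cannot be made finite.

## 2 Preliminaries

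We use the notation of [12]. Thus $\varphi$ is an acceptable programming system, $W_e$ is the domain of $\varphi_e$, and $\mathcal R$ is the class of total recursive functions. Functions are identified with their graphs. The finite function $\varphi_{e,s}$ is the restriction of $\varphi_e$ to those $x<s$ on which it halts within $s$ steps, and $W_{e,s}$ is its domain. The recursive one-one function $pad$ satisfies $\varphi_{pad(e,k)}=\varphi_e$.

We use Kleene's recursion theorem and Case's operator recursion theorem [4]. The latter gives, for each recursive operator $\Theta$, a recursive one-one $p$ with $\varphi_{p(u)}(x)=\Theta(p)(u,x)$ for all $u,x$. So an effective construction may refer to an infinite list of distinct programs whose values it defines itself.

A *text* for a function or language is an infinite sequence which lists exactly its elements, possibly with repetitions and pause symbols. The first $\ell$ entries of $T$ form $T[\ell]$, and $\mathrm{content}(\sigma)$ is the set of data in $\sigma$. A finite sequence $\sigma$ is *for* $f$ if $\mathrm{content}(\sigma)\subseteq f$. We write $\preceq$ for the prefix relation and use juxtaposition for concatenation.

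The *canonical text* for a total $f$ is $(0,f(0)),(1,f(1)),\dots$. Its prefixes are identified with strings of values.

From $\sigma$ one can compute an index $tab(\sigma)>|\sigma|$ for the finite function, or finite language, $\mathrm{content}(\sigma)$. A *learner* is a partial recursive map from finite sequences to indices.

## 3 Probabilistic and Team Partial Learning

**Definition 1** (following [2, 12, 14]) Let $M$ be a learner.

- $M$ is *sound at* $\sigma$ if, for all $\tau\preceq\sigma$, $M(\tau)$ is defined and $\mathrm{content}(\tau)\subseteq\varphi_{M(\tau)}$.
- $M$ is *consistent on* $T$ if it is sound at every $T[\ell]$.
- $M$ *succeeds on* $T$ if it is consistent on $T$, outputs exactly one index $e$ infinitely often, and $\varphi_e=\mathrm{content}(T)$.

For languages, read $W$ in place of $\varphi$.

Soundness at $\sigma$ is an r.e. property, and once lost it is never regained. A class $\mathcal C\subseteq\mathcal R$ is in $\mathbf{Cons}^{arb}$ if some learner is consistent and converges to a correct index on every text for every $f\in\mathcal C$.

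The next lemma is the usual padding device of partial learning; compare the proof of [12, Theorem 6].

**Lemma 2** *For a learner $M$, let*
$$\widehat M(\sigma)=pad\big(M(\sigma),\,|\{\tau\prec\sigma: M(\tau)<M(\sigma)\}|\big),$$
*where $\widehat M(\sigma)$ is defined iff $M$ is defined on all prefixes of $\sigma$. Then $\widehat M$ and $M$ are sound at the same sequences. If $M$ is defined along $T$ and $e$ is the least index which it outputs infinitely often, then $\widehat M$ outputs exactly one index infinitely often, and that index computes $\varphi_e$.*

*In particular, if $T$ is a text for a total function, $M$ is consistent on $T$ and $\liminf_\ell M(T[\ell])<\infty$, then $\widehat M$ succeeds on $T$.*

**Proof.** Padding does not affect soundness. Indices below $e$ occur finitely often, so the counter attached to $e$ stabilizes. The counter attached to any $d>e$ tends to infinity. For the last statement, an index which is consistent with infinitely many prefixes of a text for a total function computes that function. □

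A *probabilistic learner* is an oracle learner $M^X$, where $X$ is a sequence of fair coin tosses.

**Definition 3** Let $\mathcal C\subseteq\mathcal R$, $0<p\le1$ and $1\le m\le n$.

- $\mathcal C\in\langle p\rangle\mathbf{ConsPart}^{arb}$ if some probabilistic learner succeeds with probability at least $p$ on each text for each $f\in\mathcal C$.
- $\mathcal C\in[m,n]\mathbf{ConsPart}^{arb}$ if there are $n$ learners such that, on each text for each $f\in\mathcal C$, at least $m$ of them succeed.
- $\mathcal C\in[m,n]\mathbf{ConsPart}^{fix}$ if there are $n$ learners such that, for each $f\in\mathcal C$, at least $m$ of them succeed on all texts for $f$.

The superscript $can$ restricts attention to canonical texts. We write **RConsPart** if all the learners, or all the $M^X$, have to be total.

For $m=n=1$ these are the criteria of [12]. An $arb$-team amounts to a probabilistic learner which starts by picking one of $n$ strategies.

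Teams whose members are consistent on *all* inputs need no separate study. Taking the least conjecture of the members and applying Lemma 2 merges them into one learner.

## 4 A Characterization of Probabilistic Consistent Partial Learning

A learner cannot decide whether a program reproduces the current data. It can, however, refuse to reconsider the program until the last such check has terminated. Each program then offers at most one dangerous opportunity, and a random choice is likely to miss it. This is a repeated form of the fireworks argument, which Rumyantsev and Shen [17] present and attribute to Gács.

**Theorem 4** *Let $\varepsilon>0$, and let $h$ be recursive, nondecreasing and unbounded. There is a probabilistic learner $M$, total for every $X$, such that the following hold for every text $T$ for a partial recursive function $\eta$.*

**(a)** *For every $X$, the learner $M^X$ outputs exactly one index infinitely often on $T$, and this is an index for $\eta$.*

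**(b)** *The expected number of inconsistent conjectures on $T$ is at most $\varepsilon$. Hence $M^X$ succeeds on $T$ with probability at least $1-\varepsilon$.*

**(c)** *On inputs of length $\ell$, only the first $h(\ell)$ bits of $X$ are read.*

*The same holds for r.e. languages.*

**Proof.** Choose $c$ with $2^{-c}\le\varepsilon$. Cut $X$ into consecutive blocks, where block $e$ has $c+e+1$ bits and represents a number $u_e<2^{c+e+1}$.

Define the *checkpoints* of $e$ on $T$ as follows. Let $\ell_{e,0}$ be the least $\ell\ge e$ such that blocks $0,\dots,e$ lie within the first $h(\ell)$ bits. Let $\ell_{e,j+1}$ be the least $\ell>\ell_{e,j}$, if there is one, such that
$$\mathrm{content}(T[\ell_{e,j}])\subseteq\varphi_{e,\ell}\quad\text{and}\quad\varphi_{e,j}\subseteq\mathrm{content}(T[\ell]).$$
The checkpoints do not depend on $X$, and those up to $\ell$ can be computed from $T[\ell]$. By their definition:

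1. The index $e$ has infinitely many checkpoints iff $\varphi_e=\eta$.
2. If $e$ is inconsistent with the data at one of its checkpoints, then that checkpoint is its last.

Say that $e$ is *proposed* at $\ell$ if $\ell=\ell_{e,j}$ for some $j\equiv u_e\pmod{2^{c+e+1}}$. Let $N^X(T[\ell])$ be the least index proposed at $\ell$, or $tab(T[\ell])$ if there is none. Only indices $e\le\ell$ need to be examined, so $N^X$ is total. Obtain $M^X$ from $N^X$ by Lemma 2. Then (c) holds.

Let $e^*$ be the least index for $\eta$. By (1), $e^*$ is proposed infinitely often and smaller indices are proposed finitely often. The values of $tab$ tend to infinity. So $e^*$ is the least index which $N^X$ outputs infinitely often, and (a) follows.

By (2), each $e$ causes at most one inconsistent conjecture. It does so only if $u_e$ takes one particular value, which is determined by $T$. The expected number of inconsistent conjectures is therefore at most $\sum_e2^{-c-e-1}\le\varepsilon$.

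For languages, replace $\varphi$ by $W$ throughout. □

Almost every set has hyperimmune degree (Martin; see [5]). For canonical texts of total functions, a possibly partial probabilistic learner can therefore also be derived from [12, Theorem 6]. This does not work for arbitrary texts, where the sufficient oracles are the high ones [12, Corollary 9] and form a null set. So it is essential in Theorem 4 that the unlucky coin sequences depend on the text.

The risk of inconsistency cannot be removed.

**Theorem 5** *Fix either canonical or arbitrary texts, and let $\mathcal C\subseteq\mathcal R$. Suppose that on each such text for each $f\in\mathcal C$, the learner $M^X$ is consistent with probability 1 and succeeds with positive probability. Then $\mathcal C\in\mathbf{ConsPart}$ for that kind of text. If every $M^X$ is total, then $\mathcal C\in\mathbf{RConsPart}$.*

**Proof.** On input $\sigma$, search for finitely many binary strings $w$ such that:

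- each $M^w(\sigma)$ halts, with all its queries inside $w$;
- the set $G_\sigma$ of sequences extending one of these strings has measure at least $1-2^{-|\sigma|-1}$.

Let $N(\sigma)$ be the least of the values $M^w(\sigma)$ found. The search ends whenever $M^X(\sigma)$ halts almost surely. In particular, $N$ is total if every $M^X$ is.

Let $T$ be one of the texts in question. Then $N(T[\ell])$ is defined, and $M$ outputs this value on $T[\ell]$ with positive probability. Hence $N$ is consistent on $T$.

By the Borel–Cantelli lemma, almost every $X$ lies in $G_{T[\ell]}$ for all but finitely many $\ell$. Choose such an $X$ for which $M^X$ succeeds on $T$. Then $N(T[\ell])\le M^X(T[\ell])$ for almost all $\ell$, so $\liminf_\ell N(T[\ell])<\infty$. Now apply Lemma 2. □

**Corollary 6** *Let $\mathbf I$ be $\mathbf{ConsPart}$ or $\mathbf{RConsPart}$, on canonical or arbitrary texts. Then $\langle1\rangle\mathbf I=\mathbf I$, while $\mathcal R\in\langle p\rangle\mathbf I$ for every $p<1$.*

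## 5 Teams on Canonical Text

Some inclusions between teams hold for every criterion. Let $k=n-m$ and $c=\lceil m'/m\rceil$. Take $c$ copies of each member of an $[m,n]$-team. This gives $cm+ck\ge m'+ck$ learners, of which at most $ck$ fail on any text under consideration. Keep $m'+ck$ of them. If $n'\ge m'+ck$, then adding arbitrary total learners yields an $[m',n']$-team.

The next theorem says that on canonical texts there are no other inclusions.

**Theorem 7** *For $1\le m\le n$ and $1\le m'\le n'$, the following are equivalent.*

**(a)** $[m,n]\mathbf{ConsPart}^{can}\subseteq[m',n']\mathbf{ConsPart}^{can}$.

**(b)** $[m,n]\mathbf{RConsPart}^{can}\subseteq[m',n']\mathbf{RConsPart}^{can}$.

**(c)** $[m,n]\mathbf{RConsPart}^{can}\subseteq[m',n']\mathbf{ConsPart}^{can}$.

**(d)** $n'-m'\ge(n-m)\lceil m'/m\rceil$.

**Proof.** Copying shows that (d) implies (a) and (b), and each of these implies (c). Assume (c), and let $c=\lceil m'/m\rceil$. Note that $m(c-1)<m'$.

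View each function value as a triple $\langle i,e,y\rangle$. Define total learners $R_1,\dots,R_n$, called *readers*, as follows. If the last value of $\sigma$ has the form $\langle i,e,y\rangle$, then $R_i(\sigma)=e$. Otherwise $R_i(\sigma)=tab(\sigma)$. Thus a value with first component $i$ can make only $R_i$ unsound, and a value $\langle0,0,z\rangle$ makes no reader unsound.

Let $\mathcal C$ consist of all $f\in\mathcal R$ on which at least $m$ readers are consistent and output some index infinitely often. By Lemma 2, $\mathcal C\in[m,n]\mathbf{RConsPart}^{can}$. By (c), there is an $[m',n']$-team for $\mathcal C$. Call its members *opponents*.

**Claim 8** *Let $U$ be a set of at least $m$ readers, all sound at $\sigma$. Then there is $\tau\succeq\sigma$ such that at most one reader in $U$ is unsound at $\tau$, and at least $c$ opponents are sound at $\sigma$ but unsound at $\tau$.*

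The claim gives (d) as follows. Start with the empty string and all $n$ readers, and apply the claim $n-m$ times. This yields a string $\tau$ at which at least $m$ readers are sound and at least $(n-m)c$ opponents are unsound. By the recursion theorem, there is an $e$ such that $\varphi_e$ consists of $\tau$ followed by infinitely many repetitions of $\langle1,e,0\rangle\cdots\langle n,e,0\rangle$. Then $\varphi_e\in\mathcal C$, so $m'\le n'-(n-m)c$.

*Proof of the claim.* Suppose that the claim fails for $\sigma$ and $U$. Among the extensions of $\sigma$ at which all of $U$ is sound, choose $\sigma_0$ with the fewest sound opponents. Let $V$ be the set of these opponents. For every $\tau\succeq\sigma_0$ we then have:

- **(A)** If all of $U$ is sound at $\tau$, then all of $V$ is sound at $\tau$.
- **(B)** If at most one member of $U$ is unsound at $\tau$, then at most $c-1$ members of $V$ are unsound at $\tau$.

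Let $I$ be a set of $m$ numbers $i$ with $R_i\in U$. Let $E_1,\dots,E_r$ list the subsets of $V$ with at most $c-1$ elements. We build $f\in\mathcal C$ such that the opponents which succeed on $f$ lie in a union of $m$ of these sets.

The construction takes its programs from the operator recursion theorem. At the start of stage $s$ it has a string $\sigma_s$ at which all of $U$ is sound. It also has distinct *current programs* $p(i,a)$ for $i\in I$ and $1\le a\le r$. Each current program has so far been defined to compute exactly the finite function $\sigma_s$. The stages are assigned to the elements of $I$ in cyclic order, and each stage has an *outcome* in $\{1,\dots,r\}$.

**Stage $s$, assigned to $i$.** Let $\theta_s(a)$ be the number of earlier stages assigned to $i$ whose outcome was less than $a$. For each $y$, let
$$\beta_y=\langle i,p(i,r),y\rangle\,\langle i,p(i,r-1),y\rangle\cdots\langle i,p(i,1),y\rangle .$$

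1. Search for $y$ and $a$ such that every opponent in $V\setminus E_a$ is sound at $\sigma_s\beta_y$ and outputs only indices above $s$ on the strings $\tau$ with $\sigma_s\prec\tau\preceq\sigma_s\beta_y$. The outcome of the stage is $a$. Let $\tau_s$ be $\sigma_s$ followed by the part of $\beta_y$ up to and including $\langle i,p(i,a),y\rangle$.
2. Extend the programs $p(i,a),\dots,p(i,r)$ so that they compute $\tau_s$. Then compute the outputs of all opponents in $V$ on all $\tau$ with $\sigma_s\prec\tau\preceq\tau_s$.
3. If all these outputs are at least $\theta_s(a)$, then *accept*: put $\sigma_{s+1}=\tau_s$. Otherwise *reject*: search for $z$ such that all opponents in $V$ output indices above $s$ on $\sigma_s\langle0,0,z\rangle$, let $\sigma_{s+1}$ be this string, and replace $p(i,a),\dots,p(i,r)$ by unused programs.
4. Extend all current programs so that they compute $\sigma_{s+1}$.

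**End of stage $s$.**

*Every stage ends.* The condition in step 1 is r.e., so it suffices to exhibit a solution. Take $y$ such that the first value of $\beta_y$ differs from every defined value $\varphi_d(|\sigma_s|)$ with $d\le s$. All readers in $U$ other than $R_i$ are sound at $\sigma_s\beta_y$. By (B), the members of $V$ which are unsound there form some set $E_a$. By the choice of $y$, the other members of $V$ cannot output any $d\le s$ on the new prefixes.

After the extension in step 2, $R_i$ is sound at $\tau_s$. By (A), all of $V$ is sound at $\tau_s$, so the computations in step 2 halt.

Also by (A), all of $V$ is sound at every string $\sigma_s\langle0,0,z\rangle$. A suitable $z$ therefore exists for the same reason as $y$. In both cases of step 3, all of $U$ is sound at $\sigma_{s+1}$.

Hence $f=\bigcup_s\sigma_s$ is a total recursive function on which all readers in $U$ are consistent. For $i\in I$, let $a_i$ be the least outcome which occurs in infinitely many stages assigned to $i$. Along these stages, $\theta_s(a_i)$ is bounded, whereas $\theta_s(a)\to\infty$ for each $a>a_i$.

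*The function $f$ is in $\mathcal C$.* Fix $i\in I$, and consider a rejecting stage $s$ assigned to $i$ with outcome $a_i$. In step 2, some opponent in $V$ output an index $d<\theta_s(a_i)$. That opponent is sound at $\tau_s$. So $\varphi_d$ extends $\sigma_s$, and $\varphi_d(|\sigma_s|)$ has first component $i$. But $f(|\sigma_s|)$ has first component 0.

Thus $|\sigma_s|$ is the first argument at which $\varphi_d$ and $f$ differ, and so $d$ determines $s$. Since $\theta_s(a_i)$ is bounded, there are only finitely many such stages.

The program $p(i,a_i)$ is replaced only in rejecting stages assigned to $i$ with outcome at most $a_i$. It therefore has a final value. The reader $R_i$ outputs this value in almost all of the infinitely many accepting stages assigned to $i$ with outcome $a_i$. This holds for all $m$ elements of $I$, so $f\in\mathcal C$.

*Too few opponents succeed.* Opponents outside $V$ are inconsistent on $f$. Consider an opponent in $V\setminus\bigcup_{i\in I}E_{a_i}$ and its outputs on the prefixes of $f$ added in a stage $s$ assigned to $i$.

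- If the stage rejects, or accepts with outcome $a_i$, these outputs exceed $s$.
- If it accepts with outcome $a>a_i$, they are at least $\theta_s(a)$.
- Only finitely many stages assigned to $i$ have an outcome below $a_i$.

So the outputs of this opponent tend to infinity, and it fails. At most $m(c-1)<m'$ opponents succeed on $f\in\mathcal C$. This contradiction proves the claim and the theorem. □

**Corollary 9** *The criteria $[m,n]\mathbf{ConsPart}^{can}$ with $m<n$ are pairwise different, and each properly contains $\mathbf{ConsPart}^{can}$. Furthermore,*
$$[m,2m]\mathbf{ConsPart}^{can}\subseteq[m',2m']\mathbf{ConsPart}^{can}\iff m\text{ divides }m'.$$
*The same holds for $\mathbf{RConsPart}^{can}$.*

**Proof.** Suppose that (d) holds in both directions, with $m<n$ and $m'<n'$. Then $n-m=n'-m'$ and both ceilings equal 1, so $m=m'$. Condition (d) always holds for $m=n=1$, and it fails for $m<n$ and $m'=n'=1$. Finally, $m'\ge m\lceil m'/m\rceil$ iff $m$ divides $m'$. □

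## 6 Teams on Arbitrary Text

In the proof of Theorem 7, the occasions on which a reader repeats its index are placed so that the opponents cannot share them. A team which copes with every order of presentation cannot depend on such rare occasions. We make this precise by extracting time bounds from the team.

**Definition 10** A *clock* is a partial recursive map $t$ from finite sequences to $\mathbb N$. It *covers* $f\in\mathcal R$ if it is defined on all sequences for $f$, and there is a finite set $D$ of indices for $f$ such that, for every text $T$ for $f$ and almost all $\ell$,
$$\mathrm{content}(T[\ell])\subseteq\bigcup_{d\in D}\varphi_{d,t(T[\ell])}.$$

The first lemma combines amalgamation with learning by enumeration, as in [12, Theorem 8].

**Lemma 11** *For every clock $t$ there is a learner $L$ with the following properties.*

- *$L(\sigma)$ is defined whenever $t$ is defined on all prefixes of $\sigma$.*
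- *If $L(\sigma)$ is defined, then $\mathrm{content}(\sigma)\subseteq\varphi_{L(\sigma)}$.*
- *$L$ converges to a correct index on every text for every function covered by $t$.*

*In particular, the functions covered by $t$ form a class in $\mathbf{Cons}^{arb}$.*

**Proof.** For finite $D$, let $am(D)$ be a program which runs the programs in $D$ in parallel and returns the first result. When $t(\tau)$ is defined, let $t'(\tau)$ be the least $s$ such that $\varphi_{am(D),s}(x)$ is defined whenever $d\in D\subseteq\{0,\dots,|\tau|\}$ and $\varphi_{d,t(\tau)}(x)$ is defined. This concerns finitely many halting computations, so $t'(\tau)$ can be computed.

A pair $\langle e,b\rangle$ is *refuted at* $\tau$ if $|\tau|\ge b$ and $\mathrm{content}(\tau)\not\subseteq\varphi_{e,t'(\tau)}$. On input $\sigma$, the learner computes $t'$ on all prefixes of $\sigma$. It takes the least pair $\langle e,b\rangle$ with $e,b\le|\sigma|$ which is refuted at no $\tau\preceq\sigma$, and outputs $e$. If there is no such pair, it outputs $tab(\sigma)$. The first two properties follow.

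Let $t$ cover $f$ by means of $D$, and let $T$ be a text for $f$. For large $b$, the pair $\langle am(D),b\rangle$ is never refuted on $T$. So $L$ converges to the index in the least pair which is never refuted, and this index computes $f$. □

Say that $M$ is *$s$-sound at* $\rho$ if, for all $\tau\preceq\rho$, $M(\tau)$ halts within $s$ steps and $\mathrm{content}(\tau)\subseteq\varphi_{M(\tau),s}$. Given learners $M_1,\dots,M_q$ and $1\le a\le q$, define a clock $t_a$ as follows. The value $t_a(\sigma)$ is the least $s$ such that, for every $\rho$ with $|\rho|\le|\sigma|$ and $\mathrm{content}(\rho)\subseteq\mathrm{content}(\sigma)$, at least $a$ of the learners are $s$-sound at $\rho$.

The next proof is a locking sequence argument in the sense of [3]. It uses the alternating text from the proof of [12, Theorem 8].

**Lemma 12** *Suppose that on every text for $f\in\mathcal R$ at least one of $M_1,\dots,M_q$ succeeds. Then $t_1$ is defined on all sequences for $f$, and some $t_a$ covers $f$.*

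**Proof.** Choose a sequence $\rho_0$ for $f$ at which the set $S$ of sound learners has least size, and let $a=|S|$. Every sequence for $f$ extends to a text for $f$, so $a\ge1$. The clocks $t_1,\dots,t_a$ are defined on all sequences for $f$. At every extension of $\rho_0$ which is for $f$, the sound learners are exactly those in $S$.

We claim that there are a sequence $\rho\succeq\rho_0$ for $f$, a datum $u\in f$ and a finite set $D$ of indices for $f$ such that:

$(*)$ For every $v\in f$, some learner in $S$ outputs a member of $D$ on $\rho v$ or on $\rho vu$.

Suppose not. Given $\rho_s$, let $u_s=(s,f(s))$ and $D_s=\{d\le s:\varphi_d=f\}$. Choose $v_s$ witnessing that $(*)$ fails for $\rho_s,u_s,D_s$, and put $\rho_{s+1}=\rho_sv_su_s$. The limit is a text for $f$ on which no learner in $S$ outputs a fixed correct index infinitely often. The other learners are unsound already at $\rho_0$. This contradicts the hypothesis.

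Now let $T$ be a text for $f$. Take any $\ell\ge|\rho|+2$ with $\mathrm{content}(\rho u)\subseteq\mathrm{content}(T[\ell])$, and let $s=t_a(T[\ell])$. For each $v\in\mathrm{content}(T[\ell])$, at least $a$ learners are $s$-sound at $\rho vu$. These must be all the members of $S$. By $(*)$, $v\in\varphi_{d,s}$ for some $d\in D$. So $t_a$ covers $f$. □

**Theorem 13** *Let $1\le m\le n$ and $\mathcal C\subseteq\mathcal R$.*

**(a)** *$\mathcal C\in[m,n]\mathbf{ConsPart}^{arb}$ iff $\mathcal C$ is a union of $n-m+1$ classes in $\mathbf{Cons}^{arb}$.*

**(b)** *$\mathcal C\in[m,n]\mathbf{ConsPart}^{fix}$ iff $\mathcal C$ is a union of $\lfloor n/m\rfloor$ classes in $\mathbf{Cons}^{arb}$.*

**Proof.** (a) Let $q=n-m+1$. Each side implies $\mathcal C\in[1,q]\mathbf{ConsPart}^{arb}$: keep any $q$ members of the team, or take one learner for each class in the union. It remains to derive both sides from a $[1,q]$-team.

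Let $t_1,\dots,t_q$ be its clocks, and let $L_1,\dots,L_q$ be the corresponding learners from Lemma 11. By Lemma 12, each $f\in\mathcal C$ is covered by some $t_a$. So $\mathcal C$ is a union of $q$ classes in $\mathbf{Cons}^{arb}$.

We now define learners $N_0,\dots,N_{n-1}$ which take turns in running the $L_a$. On a text $T$, and for $2\le a\le q$, define checkpoints as follows. Let $\ell_{a,0}=0$. Let $\ell_{a,j+1}$ be the least $\ell>\ell_{a,j}$, if any, such that $L_a(T[\ell_{a,j}])$ halts within $\ell$ steps.

On $T[\ell]$, the learner $N_b$ runs $L_1$ and every $L_a$ for which $\ell=\ell_{a,j}$ with $j\equiv b\pmod n$. It waits for all of them and outputs the least result.

Let $T$ be a text for $f\in\mathcal C$. Then $L_1$ is defined along $T$. Every other $L_a$ diverges at no more than one of its checkpoints. Hence at most $q-1=n-m$ of the $N_b$ ever diverge, and the others are consistent on $T$.

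Choose $a$ such that $t_a$ covers $f$. Then $L_a$ is defined along $T$ and converges, and every $N_b$ runs it infinitely often. So the outputs of each consistent $N_b$ have a finite limit inferior. Lemma 2 gives an $[m,n]$-team.

(b) Given the union, use $m$ copies of each of its learners and fill up the team arbitrarily.

Conversely, let $M_1,\dots,M_n$ witness $\mathcal C\in[m,n]\mathbf{ConsPart}^{fix}$. Let $t^i$ be the clock $t_1$ associated with the single learner $M_i$. For $1\le j\le\lfloor n/m\rfloor$, define a clock $w_j$ as follows. On $\sigma$, run the computations $t^i(\sigma)$ in parallel until $jm$ of them have halted, and return the largest of these $jm$ values.

Fix $f\in\mathcal C$. Call $i$ *safe* if $M_i$ is sound at all sequences for $f$. If $i$ is safe, then $t^i$ is defined on all these sequences. Otherwise $t^i$ is undefined on almost all prefixes of every text for $f$. By Lemma 12, at least $m$ safe numbers $i$ have clocks which cover $f$.

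Let $a$ be the number of safe $i$, and let $j=\lfloor a/m\rfloor$. Then $w_j$ is defined on all sequences for $f$. On almost all prefixes of any text for $f$, it uses only clocks of safe numbers and omits $a-jm<m$ of them. It therefore uses a clock which covers $f$.

Hence $w_j$ covers $f$, by means of the union of the sets $D$ belonging to the covering clocks. Applying Lemma 11 to each $w_j$ completes the proof. □

The case $m=n=1$ is the equality asked about in [12, Open Problem 10(b)].

To separate the levels, we iterate the diagonalization against self-describing functions from [12, Theorem 16].

**Lemma 14** *Consider finitely many learners, at most $k$ of which are sound at the string $\sigma$. There is $f\in\mathcal R$ extending $\sigma$ on whose canonical text none of them succeeds. Moreover, $f$ has between $1$ and $k+1$ odd entries after $\sigma$, and the last of these is $2e+1$ for an index $e$ of $f$.*

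**Proof.** We use induction on $k$. Let $S$ be the set of learners sound at $\sigma$. By the recursion theorem, define $\varphi_e$ as follows. It starts with $\sigma$ and the value $2e+1$. Having defined a string $\tau$, it searches for an even $y$ such that all learners in $S$ are sound at $\tau y$ and output indices above $|\tau|$ there. It then appends $y$.

If all searches end, then $f=\varphi_e$ is as required. This always happens for $k=0$.

Otherwise the search fails at some $\tau$. Choose an even $y$ different from every defined $\varphi_d(|\tau|)$ with $d\le|\tau|$. Then some member of $S$ is unsound at $\tau y$. Apply the induction hypothesis to $\tau y$ and $k-1$. □

For $k\ge1$, let $\mathcal S_k$ be the class of all $f\in\mathcal R$ with between $1$ and $k+1$ odd entries, the last of which is $2e+1$ with $\varphi_e=f$.

The members with exactly $j$ odd entries form a class in $\mathbf{Cons}^{arb}$. A learner for it uses $tab$ until it has seen $j$ arguments with odd values, and then outputs the index given at the largest of them. So $\mathcal S_k$ is a union of $k+1$ classes in $\mathbf{Cons}^{arb}$.

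By Lemma 14, $\mathcal S_k\notin[1,k]\mathbf{ConsPart}^{can}$, so $k$ such classes do not suffice. Together with Theorem 13, this gives the following.

**Corollary 15** *Let $1\le m\le n$ and $1\le m'\le n'$.*

**(a)** *$[m,n]\mathbf{ConsPart}^{arb}\subseteq[m',n']\mathbf{ConsPart}^{arb}$ iff $n-m\le n'-m'$.*

**(b)** *$[m,n]\mathbf{ConsPart}^{fix}\subseteq[m',n']\mathbf{ConsPart}^{fix}$ iff $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$.*

The learners in Theorem 13 wait for computations which may diverge. The proof therefore leaves the total case unsettled.

**Open Problem 16** *Which inclusions hold between the criteria $[m,n]\mathbf{RConsPart}^{arb}$, and which between their $fix$ versions?*

## 7 Learning with Few Coin Tosses

The results on teams also measure how much randomness a learner needs.

**Theorem 17** **(a)** *Let $1\le k<2^b$. Among learners which read only the first $b$ bits of $X$, the least worst-case failure probability on $\mathcal S_k$ is exactly $k/2^b$. This holds for canonical and for arbitrary texts.*

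**(b)** *Suppose that on the canonical text of each $f\in\mathcal R$, the learner $M^X$ almost surely reads only finitely many bits of $X$. Then for every $\delta>0$ there is $f\in\mathcal R$ on whose canonical text $M^X$ succeeds with probability at most $\delta$.*

**Proof.** (a) Such a learner is a team of $2^b$ members. By Theorem 13(a), $\mathcal S_k\in[2^b-k,2^b]\mathbf{ConsPart}^{arb}$. If fewer than $k$ members failed on each canonical text for $\mathcal S_k$, then any $k$ members would form a $[1,k]$-team for $\mathcal S_k$. This contradicts Lemma 14.

(b) We may take $\delta$ rational. Let $P(\tau,b)$ be the probability that $M^X$, on some prefix of $\tau$, queries a bit beyond the first $b$. Queries made by divergent computations are included. The relation $P(\tau,b)>\delta$ is r.e.

Suppose that for all $\sigma$ and $b$ there were $\tau\succ\sigma$ with $P(\tau,b)>\delta$. Searching for such extensions for $b=0,1,2,\dots$ would produce a recursive function on which $M^X$ reads infinitely many bits with probability at least $\delta$.

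So there are $\sigma$ and $b$ with $P(\tau,b)\le\delta$ for all $\tau\succ\sigma$. By Lemma 14, some recursive $f$ extending $\sigma$ defeats all the learners $M^{w0^\infty}$ with $|w|=b$. Outside an event of probability at most $\delta$, $M^X$ behaves on $f$ like one of these learners. □

## 8 Conclusion

Consistency restricts a partial learner which can toss coins only if it has to be guaranteed with probability 1. With any positive risk, one total learner identifies all partial recursive functions from arbitrary texts, and another identifies all r.e. languages (Theorem 4). The number of tosses may grow as slowly as any unbounded nondecreasing recursive function, but it cannot be almost surely finite on every target (Theorem 17).

For classes of total recursive functions, the probability hierarchy thus has only two levels, while the team hierarchies are infinite and depend on the presentation. On canonical texts, copying is the best possible simulation (Theorem 7). On arbitrary texts, a team of possibly partial learners with $k$ permitted failures has exactly the power of $k+1$ consistent learners in the limit, however large the team is (Theorem 13). Teams of total learners on arbitrary texts remain to be classified.
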